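\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\title{The Inverse Missing Mass Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the sets of sample sizes at which the expected missing mass determines every discrete distribution up to relabeling. The perfect squares form such a set and the cubes do not. The criterion is the divergence of an explicit series, and it also yields a M\"untz theorem for positive Blaschke sequences. In metric spaces the answer changes, and the classical M\"untz condition takes its place.
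\end{abstract}

\section{Introduction}
\subsection{Background}

Draw $t$ independent observations from a distribution $P$ on a countable set. The {\em missing mass} $U_t$ is the total probability of the points that were not drawn. Labels play no role here, so we identify $P$ with its list of masses $p_1\ge p_2\ge\cdots$, and we put
\[
u_P(t)=\E U_t=\sum_i p_i(1-p_i)^t,
\qquad
v_P(t)=\sum_i\bigl(1-(1-p_i)^t\bigr).
\]
The second function is the expected number of distinct observations, known in ecology as the species accumulation curve. The two are linked by
\begin{equation}\label{eq:uv}
u_P(t)=v_P(t+1)-v_P(t).
\end{equation}

\citet{BK} asked what the shape of $P$ implies about the sequence $u_P(t)$. We ask what the sequence implies about $P$. The numbers $u_P(t)$ are the moments of the probability measure $\sum_i p_i\delta_{1-p_i}$ on $[0,1]$, so together they determine $P$. But how many of them are needed?

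Call a set $T\subseteq\N$ {\em determining} if any two distributions with $u_P=u_Q$ on $T$ are equal. The M\"untz--Sz\'asz theorem states that the functions $1$ and $x^t$, $t\in T$, span a dense subspace of $C[0,1]$ if and only if
\begin{equation}\label{eq:muntz}
\sum_{t\in T}\frac1t=\infty
\end{equation}
\citep[see][Theorem 1]{AlmiraSurvey}. Thus (\ref{eq:muntz}) makes $T$ determining. Since $P$ may have arbitrarily heavy tails, and $u_P(t)$ may decay arbitrarily slowly \citep{BK}, one might expect (\ref{eq:muntz}) to be necessary as well. We show that far sparser sets suffice, and we find all of them.

\subsection{Related work}

The study of the missing mass goes back to \citet{Good}. \citet{BK} bounded its expectation in terms of the support size and of the plateau length, described the maximizers on a finite set, and introduced a version for metric spaces. \citet{DGP} gave bounds for general occupancy probabilities, and \citet{LB} related $\E U_t$ to the expected frequency counts of a sample of size $t$. We know of no earlier work on determining sets.

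The closest results concern M\"untz's theorem on subsets $K$ of the half-line. \citet{BE} proved that (\ref{eq:muntz}) remains necessary for density in $C(K)$ whenever $K$ is compact and has positive measure. \citet{Almira} treated certain countable compact sets and posed the general countable case as a problem; see also \citet[Section 3.6]{AlmiraSurvey}. A recent preprint \citep{Null} shows that every compact null set admits some dense system that violates (\ref{eq:muntz}). It also recalls that, for each system violating (\ref{eq:muntz}), Borwein and Erd\'elyi constructed some sequence $x_i\uparrow1$ on which the system is dense. For sampled operator orbits with positive Carleson spectrum, where $1-x_i$ decays geometrically, \citet[Section 5]{KM} show that the M\"untz condition gives completeness, and that completeness can hold without it. Our problem calls for a single $T$ that works for all sequences with $\sum(1-x_i)<\infty$. For this class, (\ref{eq:muntz}) is the best sufficient condition that we have found in the literature.

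Our proofs borrow three classical devices. These are the iterated integral of \citet{Gontcharoff}, the interpolation argument behind the power sum inequalities of \citet{Turan}, and the solution of Markov's moment problem by sign functions \citep{KN}. We prove the forms that we need.

\section{Main results}

Throughout, $T=\{t_1<t_2<\cdots\}$ is an infinite subset of $\N=\{1,2,\ldots\}$, and $t_0=0$. Define the density of $T$ at its $n$th point, and the running minimum of this density, by
\[
\rho_n=\frac{n}{t_n},\qquad r_n=\min_{1\le j\le n}\rho_j .
\]
Our criterion involves the series
\[
\Sigma(T)=\sum_{n=1}^\infty r_n\log\frac{e\rho_n}{r_n}.
\]

\begin{thm}\label{thm:main}
The set $T$ is determining if and only if $\Sigma(T)=\infty$. More precisely:
\begin{itemize}
\item[(i)] Suppose that $\Sigma(T)=\infty$. If $u_P=u_Q$ on $T$, or if $v_P=v_Q$ on $T$, then $P=Q$.
\item[(ii)] Suppose that $\Sigma(T)<\infty$. Then there are distributions $P\ne Q$ such that both $u_P=u_Q$ and $v_P=v_Q$ on $T$.
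\end{itemize}
\end{thm}

No regularity of $T$ is assumed. The $n$th term of $\Sigma(T)$ lies between $r_n$ and $\rho_n$, so the criterion simplifies when these are comparable. (We write $\asymp$ for equality up to constant factors.)

\begin{cor}\label{cor:regular}
Suppose that $t_n/n\asymp s_n$ for some nondecreasing sequence $(s_n)$. Then $T$ is determining if and only if
\[
\sum_{n=1}^\infty\frac{n}{t_n}=\infty .
\]
In particular, the numbers $\E U_1,\E U_4,\E U_9,\E U_{16},\ldots$ determine every distribution. For $b\ge0$, the sample sizes $\lceil n^2\log^b(n+2)\rceil$ do so exactly when $b\le1$.
\end{cor}

\begin{rem}
For general $T$, neither $\sum r_n$ nor $\sum\rho_n$ can replace $\Sigma(T)$. For $k\ge0$ let $n_k=2^{k^2}$ and $x_k=(k+1)^bn_kn_{k+1}$, where $b\in\{2,3\}$. Put $t_n=x_k+n$ for $n_k\le n<n_{k+1}$. In this range $\rho_n\asymp n/x_k$ and $r_n\asymp n_k/x_k$. Its contributions to $\sum r_n$, $\Sigma(T)$ and $\sum\rho_n$ therefore have orders $k^{-b}$, $k^{1-b}$ and $4^kk^{-b}$. For both values of $b$ the first series converges and the last diverges, but $T$ is determining only for $b=2$.
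\end{rem}

Lighter tails require fewer sample sizes. For Zipf-type tails, the dividing line is the one between $o$ and $O$.

\begin{thm}\label{thm:zipf}
Let $a>1$ and suppose that $t_n\asymp n^{a+1}$.
\begin{itemize}
\item[(i)] If $p_i=o(i^{-a})$, $q_i=o(i^{-a})$ and $u_P=u_Q$ on $T$, then $P=Q$.
\item[(ii)] There are $P\ne Q$ with $p_i=O(i^{-a})$, $q_i=O(i^{-a})$ and $u_P=u_Q$ on $T$.
\end{itemize}
\end{thm}

In the measure $\sum p_i\delta_{1-p_i}$, the position of an atom fixes its weight. The criterion turns out to be the same when the weights are free.

\begin{cor}\label{cor:blaschke}
The following are equivalent:
\begin{itemize}
\item[(a)] $\Sigma(T)=\infty$.
\item[(b)] For every sequence $0<x_1<x_2<\cdots<1$ with $\sum(1-x_i)<\infty$, the functions $x^t$, $t\in T$, span a dense subspace of $C(\{1,x_1,x_2,\ldots\})$.
\end{itemize}
\end{cor}

All of these statements concern exact values of the expectations; we make no claim about stability under noise. Metric spaces are treated in Section~\ref{sec:metric}.

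\section{Proofs}

For $0<r\le\rho$ let $\psi(r,\rho)=r\log(e\rho/r)$, and abbreviate $\psi_n=\psi(r_n,\rho_n)$. The function $\psi$ is homogeneous of degree one and nondecreasing in each variable. Hence, on its domain,
\begin{equation}\label{eq:psi}
r'\le cr\ \text{ and }\ \rho'\le c\rho
\quad\Longrightarrow\quad
\psi(r',\rho')\le c\,\psi(r,\rho).
\end{equation}
Since $t_n$ increases, we also have
\begin{equation}\label{eq:doubling}
\rho_n\le2\rho_j,\qquad j\le n\le 2j .
\end{equation}
Let $\bar j=2^{\lceil\log_2j\rceil}$. Our first lemma says that an exponential series with small exponents cannot have many early zeros.

\begin{lem}\label{lem:zeros}
Let $f(t)=\sum_{i\ge1}c_ie^{-\lambda_it}$, where $\lambda_1>\lambda_2>\cdots>0$, the $c_i$ are real, and $0<\sum|c_i|<\infty$. Suppose that, for every $n$, the function $f$ has at least $n$ distinct zeros in $(0,t_n]$.
\begin{itemize}
\item[(i)] The following sums are bounded below, uniformly in $k\ge0$:
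\[
S_k=\sum_{j=1}^{2^k}\left[\lambda_j(t_j-t_{j-1})+\log\frac{2e\lambda_j}{\rho_{\bar j}}\right].
\]
\item[(ii)] If $\sum\lambda_i<\infty$, then $\Sigma(T)<\infty$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The function $f$ is entire. It is not identically zero, because its first nonzero term dominates as $t\to-\infty$. Put $F_0=f$ and $F_j=e^{-\lambda_jt}(e^{\lambda_jt}F_{j-1})'$. Then
\[
F_n(t)=\sum_{i>n}c_ie^{-\lambda_it}\prod_{j=1}^n(\lambda_j-\lambda_i),
\]
and consequently
\begin{equation}\label{eq:Fn}
|F_n(t)|\le\lambda_1\cdots\lambda_n\sum_i|c_i|,\qquad t\ge0 .
\end{equation}

Let $z^{(0)}_1<z^{(0)}_2<\cdots$ be the positive zeros of $f$. Rolle's theorem provides, inductively in $j$, zeros $z^{(j)}_i\in(z^{(j-1)}_i,z^{(j-1)}_{i+1})$ of $F_j$. The points $s_j=z^{(j-1)}_1$ increase with $j$, and they satisfy $s_j\le z_j^{(0)}\le t_j$ and $F_{j-1}(s_j)=0$. Hence
\[
F_{j-1}(y)=-\int_y^{s_j}e^{\lambda_j(y'-y)}F_j(y')\,dy' .
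\]
Fix $y_0\in(0,s_1)$ with $f(y_0)\neq0$. Iterating the last formula gives
\begin{equation}\label{eq:gont}
f(y_0)=(-1)^n\int_{D_n}\exp\Bigl(\sum_{j=1}^n\lambda_j(y_j-y_{j-1})\Bigr)F_n(y_n)\,dy_1\cdots dy_n,
\end{equation}
where $D_n$ is defined by $y_{j-1}<y_j<s_j$ for $1\le j\le n$.

The exponent in (\ref{eq:gont}) increases with each of $y_1,\ldots,y_n$ and decreases with $y_0$. It is therefore at most $\sum_{j\le n}\lambda_j(t_j-t_{j-1})$.

Now let $n=2^k$, and group the coordinates by the value of $\bar j$. The group with $\bar j=2^i$ has $d\ge2^{i-1}$ coordinates, which lie in increasing order in $(0,t_{2^i})$. They range over a set of volume at most
\[
\frac{t_{2^i}^{\,d}}{d!}\le\Bigl(\frac{et_{2^i}}{d}\Bigr)^d\le\Bigl(\frac{2e}{\rho_{2^i}}\Bigr)^d .
\]
Thus $D_n$ has volume at most $\prod_{j\le n}(2e/\rho_{\bar j})$. With (\ref{eq:Fn}) and (\ref{eq:gont}), this yields $|f(y_0)|\le e^{S_k}\sum_i|c_i|$, which proves (i).

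(ii) Let $A_j$ denote the $j$th summand of $S_k$, and choose $C$ with $S_k\ge-C$ for all $k$. We use the weights $w_j=r_{\bar j}$. Summation by parts gives
\begin{equation}\label{eq:weighted}
\sum_{j\le2^k}w_jA_j=\sum_{i=0}^{k-1}(r_{2^i}-r_{2^{i+1}})S_i+r_{2^k}S_k\ge-Cr_1 .
\end{equation}
We now bound the two parts of $w_jA_j$ from above. For every $n$,
\[
\sum_{j\le n}w_j(t_j-t_{j-1})\le\sum_{i:\,2^i\le\bar n}r_{2^i}t_{2^i}\le\sum_{i:\,2^i\le\bar n}2^i\le4n .
\]
As $\lambda_j$ decreases, another summation by parts gives
\[
\sum_j\lambda_jw_j(t_j-t_{j-1})\le4\sum_j\lambda_j .
\]
Next, the inequality $\log y\le y/e$ implies
\[
w_j\log\frac{2e\lambda_j}{\rho_{\bar j}}=w_j\log\frac{2e^2\lambda_j}{w_j}-\psi_{\bar j}\le2e\lambda_j-\psi_{\bar j}.
\]
Inserting both bounds into (\ref{eq:weighted}), we obtain
\[
\sum_j\psi_{\bar j}\le Cr_1+(4+2e)\sum_j\lambda_j<\infty,
\]
and so $\sum_i2^i\psi_{2^i}<\infty$. By (\ref{eq:psi}) and (\ref{eq:doubling}), $\psi_n\le2\psi_{2^i}$ for $2^i\le n<2^{i+1}$. Hence $\Sigma(T)<\infty$.
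\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
For $t\ge2$, each of the equations $u_P(t)=0$ and $v_P(t)=1$ characterizes the point mass. We may therefore assume that $p_1,q_1<1$.

Suppose that $P\ne Q$, and consider the masses $p>0$ whose multiplicities in $P$ and $Q$ differ. List the corresponding numbers $-\log(1-p)$ as $\lambda_1>\lambda_2>\cdots$, and let $d_i\ne0$ be the multiplicity in $P$ minus the multiplicity in $Q$. Then $\sum\lambda_i\le\sum|d_i|\lambda_i<\infty$, and for real $t$,
\begin{equation}\label{eq:diff}
(u_P-u_Q)(t)=\sum_id_i(1-e^{-\lambda_i})e^{-\lambda_it},
\qquad
(v_P-v_Q)'(t)=\sum_id_i\lambda_ie^{-\lambda_it}.
\end{equation}
If $u_P=u_Q$ on $T$, let $f$ be the first of these series. If $v_P=v_Q$ on $T$, let $f$ be the second; since $v_P(0)=v_Q(0)=0$, it has a zero in each interval $(t_{n-1},t_n)$. In either case $f$ has at least $n$ distinct zeros in $(0,t_n]$ for every $n$. A nontrivial finite exponential sum has finitely many real zeros, so the list $(\lambda_i)$ is infinite. Lemma~\ref{lem:zeros}(ii) now gives $\Sigma(T)<\infty$, a contradiction.
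\end{proof}

For the converse we exchange the roles of $t$ and $\lambda$. Let $V_m$ be the real span of the functions $\lambda\mapsto e^{-t_i\lambda}$, $1\le i\le m$, and let $V_0=\{0\}$. By Rolle's theorem, a nonzero member of $V_m$ has at most $m-1$ real zeros. An {\em $m$-pattern} in an interval $I$ is a sum of at most $m$ functions $\pm\mathbf 1_{I'}$, where the $I'$ are disjoint subintervals of $I$.

We shall build a function orthogonal to every $V_m$ by adding patterns closer and closer to the origin. Each new pattern will cancel the error of its predecessors at a new block of sample sizes. The endpoints of the subintervals will supply the masses of $P$ and $Q$.

\begin{lem}\label{lem:markov}
Let $I=[\alpha,\alpha+\beta]$ with $\beta>0$, and let $L$ be a linear functional on $V_m$ such that $|Lg|\le\int_I|g|$ for all $g\in V_m$. Then there is an $m$-pattern $h$ in $I$ such that $Lg=\int gh$ for all $g\in V_m$.
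\end{lem}

\begin{proof}
If $L=0$, take $h=0$. Otherwise, for $\alpha<b\le\alpha+\beta$, let $N(b)$ be the maximum of $|Lg|/\int_\alpha^b|g|$ over nonzero $g\in V_m$. The maximum may be taken over a fixed compact sphere, so $N$ is continuous. Moreover, $N(\alpha+\beta)\le1$, and $N(b)\to\infty$ as $b\downarrow\alpha$. Choose $b$ with $N(b)=1$.

By the Hahn--Banach theorem, $Lg=\int_\alpha^bgh$ for some measurable $h$ with $|h|\le1$. Some nonzero $g^*\in V_m$ satisfies $Lg^*=\int_\alpha^b|g^*|$. This forces $h=\operatorname{sign}g^*$ almost everywhere on $[\alpha,b]$, and $g^*$ has at most $m-1$ zeros.
\end{proof}

The next lemma tells us how far a new pattern must lie from the old ones. Write $\log_+y=\max(\log y,0)$, and for $1\le J\le m$ put
\[
\Lambda(J,m)=\sum_{i=J}^m\log_+\frac{\rho_i}{\rho_J},
\qquad
\eta(J,m)=\frac{40m+2\Lambda(J,m)}{t_J}.
\]
Note that $\eta(J,m)>\rho_J$.

\begin{lem}\label{lem:turan}
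Let $1\le J\le m$ and $\alpha\in\R$. For each $g\in V_m$ there is a $g_1\in V_{J-1}$ such that
\[
\int_{\alpha+\eta(J,m)}^\infty|g-g_1|\le\int_\alpha^{\alpha+\rho_J}|g| .
\]
\end{lem}

\begin{proof}
The spaces involved are translation invariant, so we take $\alpha=0$. Write $\eta=\eta(J,m)$ and $\Lambda=\Lambda(J,m)$. Put $x=t_J$ and $\gamma=\rho_J/m$, so that $\gamma x=J/m\le1$. For $0\le i\le m$ let
\[
y_i=e^{-\gamma t_i},\qquad \mu_i=\min\{1,\gamma\max(x,t_i)\}.
\]
We have $1/\mu_i=m/J$ for $i<J$, and $1/(\gamma t_i)=(m/i)(\rho_i/\rho_J)$ for $i\ge J$. Hence
\begin{equation}\label{eq:mu}
\sum_{i=0}^m\log\frac1{\mu_i}\le J\log\frac mJ+\sum_{i=J}^m\log\frac mi+\Lambda\le2m+\Lambda .
\end{equation}

We first choose a circle that keeps away from the points $y_i$. For $\xi\in(x/2,x)$ put $R=e^{-\gamma\xi}\in(1/e,1)$ and $\theta_i=\min\{1,|\xi-t_i|/x\}$. Considering the cases $t_i\ge2x$ and $t_i<2x$ separately, we see that $|\xi-t_i|\ge\frac12\theta_i\max(x,t_i)$. Therefore
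\[
|R-y_i|\ge R\bigl(1-e^{-\gamma|\xi-t_i|}\bigr)\ge\frac{\min\{1,\gamma|\xi-t_i|\}}{2e}\ge\frac{\theta_i\mu_i}{4e}.
\]
The average of $\log\theta_i$ over $\xi\in(x/2,x)$ is at least $\frac2x\int_{-x}^x\log(|s|/x)\,ds=-4$. We may thus fix $\xi$ with $\sum_{i=0}^m\log\theta_i\ge-4(m+1)$. By (\ref{eq:mu}),
\begin{equation}\label{eq:cartan}
\prod_{i=0}^m|R-y_i|\ge(4e^5)^{-(m+1)}e^{-2m-\Lambda}\ge e^{-15m-\Lambda}.
\end{equation}
In particular, $\xi$ differs from each of $t_1,\ldots,t_m$.

Let $\omega(y)=\prod_{i=1}^m(y-y_i)$. For integers $N\ge0$, define the polynomial
\[
\Pi_N(y)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=R}\frac{\omega(\zeta)-\omega(y)}{\zeta-y}\,\frac{\zeta^N}{\omega(\zeta)}\,d\zeta=\sum_{j=0}^{m-1}b_{N,j}\,y^j .
\]
For $1\le i\le m$, Cauchy's formula shows that $\Pi_N(y_i)$ equals $y_i^N$ if $t_i>\xi$, and equals $0$ if $t_i<\xi$. The absolute values of the coefficients of $\omega$ add up to at most $2^m$. Hence, for $|\zeta|=R$, each coefficient of $(\omega(\zeta)-\omega(y))/(\zeta-y)$, as a polynomial in $y$, has modulus at most $2^m$. It follows that
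\begin{equation}\label{eq:coef}
|b_{N,j}|\le\frac{2^mR^N}{\prod_{i=1}^m|R-y_i|}.
\end{equation}

Let $g_1$ consist of the terms of $g$ with $t_i<\xi$. Since $\xi<t_J$, we have $g_1\in V_{J-1}$. Checking one exponential at a time gives the identity
\[
(g-g_1)(\lambda+N\gamma)=\sum_{j=0}^{m-1}b_{N,j}\,g(\lambda+j\gamma).
\]
Take absolute values, integrate over $0\le\lambda\le\gamma$, and sum over $N\ge N_0=\lfloor\eta/\gamma\rfloor$. Using (\ref{eq:coef}) and $1-R=|R-y_0|$, we get
\[
\int_\eta^\infty|g-g_1|\le\frac{2^mR^{N_0}}{\prod_{i=0}^m|R-y_i|}\int_0^{\rho_J}|g| .
\]
Finally, $R^{N_0}\le e^{\gamma\xi-\eta\xi}\le e^{1-\eta x/2}=e^{1-20m-\Lambda}$. By (\ref{eq:cartan}), the factor in front of the last integral is at most $2^me^{1-5m}<1$.
\end{proof}

\begin{lem}\label{lem:build}
Suppose that $1\in T$. Let $J_0,J_1,\ldots$ be positive integers with $J_{k+1}\ge2J_k$, put $\eta_k=\eta(J_k,J_{k+1}-1)$, and assume that
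\begin{equation}\label{eq:cost}
\sum_kJ_k\eta_k<\infty .
\end{equation}
Then there are distributions $P\ne Q$ with $v_P=v_Q$ on $T$. Moreover, for every $k$, each of them has at most $2J_k+1$ masses exceeding $\sum_{i\ge k}\eta_i$.
\end{lem}

\begin{proof}
Put $\beta_k=\rho_{J_k}$, $\alpha_k=\sum_{i>k}\eta_i$ and $I_k=[\alpha_k,\alpha_k+\beta_k]$. These intervals are disjoint, because $\beta_k<\eta_k$. Fix $k_0$ such that $3\sum_{k\ge k_0}J_k\eta_k<1$. We construct $J_{k+1}$-patterns $h_k$ in $I_k$, for $k\ge k_0$, such that $H_k=h_{k_0}+\cdots+h_k$ satisfies
\begin{equation}\label{eq:orth}
\int gH_k=0,\qquad g\in V_{J_{k+1}-1}.
\end{equation}

To start, take a nonzero functional on $V_{J_{k_0+1}}$ that vanishes on $V_{J_{k_0+1}-1}$. Lemma~\ref{lem:markov} applies on $I_{k_0}$ to a small positive multiple of it. This gives a pattern $h_{k_0}$ that satisfies (\ref{eq:orth}) and is not almost everywhere zero.

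Suppose that $H_{k-1}$ has been constructed. It is bounded by $1$ in absolute value, and it vanishes to the left of $\alpha_{k-1}=\alpha_k+\eta_k$. For $g\in V_{J_{k+1}-1}$, let $g_1\in V_{J_k-1}$ be given by Lemma~\ref{lem:turan} with $\alpha=\alpha_k$. Then
\[
\left|\int gH_{k-1}\right|=\left|\int(g-g_1)H_{k-1}\right|\le\int_{I_k}|g| .
\]
Lemma~\ref{lem:markov}, applied to $Lg=-\int gH_{k-1}$, provides $h_k$ and completes the induction.

Let $h=\sum_{k\ge k_0}h_k$. By (\ref{eq:orth}) and dominated convergence, $\int e^{-t\lambda}h(\lambda)\,d\lambda=0$ for all $t\in T$. Enumerate the subintervals that make up $h$. Name the endpoints of the $l$th one $\kappa_l$ and $\kappa_l'$, with $\kappa_l$ on the left if its sign is positive and on the right otherwise. Then
\begin{equation}\label{eq:ends}
\sum_l\bigl(e^{-t\kappa_l}-e^{-t\kappa'_l}\bigr)=t\int e^{-t\lambda}h(\lambda)\,d\lambda=0,\qquad t\in T .
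\end{equation}
We have $\sum_{k<i}J_{k+1}\le2J_i$ and $J_{k+1}\beta_k\le J_k\eta_k$. Hence each of $\sum\kappa_l$ and $\sum\kappa_l'$ is at most
\[
\sum_{k\ge k_0}J_{k+1}(\alpha_k+\beta_k)\le3\sum_{k\ge k_0}J_k\eta_k<1 .
\]

Give $P$ the masses $1-e^{-\kappa_l}$ and $Q$ the masses $1-e^{-\kappa_l'}$. By (\ref{eq:ends}) at $t=1$, the two lists have the same sum $s<1$. Append the mass $1-s$ to both. We now have two probability distributions, and (\ref{eq:ends}) says that $v_P=v_Q$ on $T$. They are different, since
\[
h(\lambda)=|\{l:\kappa_l'>\lambda\}|-|\{l:\kappa_l>\lambda\}|
\]
for almost every $\lambda>0$, and $h$ is not almost everywhere zero.

Lastly, a mass exceeding $\sum_{i\ge k}\eta_i$ is either the appended one or comes from some $h_i$ with $i<k$. Each distribution has at most $2J_k$ masses of the second kind.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $T'=\{1\}\cup T\cup(T+1)$, and mark its associated quantities with primes. At most $2j-1$ of its elements are smaller than $t_j$, so
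\begin{equation}\label{eq:Tprime}
t_{\lfloor n/2\rfloor}\le t_n'\le t_n .
\end{equation}
Together with $t_1'=1$, this gives $\rho'_n\le3t_1\rho_{\lceil n/3\rceil}$ for all $n$, and hence $r'_n\le3t_1r_{\lceil n/3\rceil}$. By (\ref{eq:psi}), $\Sigma(T')\le9t_1\Sigma(T)<\infty$. In view of (\ref{eq:uv}), it suffices to find $P\neq Q$ with $v_P=v_Q$ on $T'$. Replacing $T$ by $T'$, we need only choose indices $J_k$ as in Lemma~\ref{lem:build}.

Since $\sum r_n\le\Sigma(T)<\infty$, we have $\liminf\rho_n=0$. We may therefore define
\[
J_0=1,\qquad J_{k+1}=\min\{j\ge2J_k:\rho_j\le\rho_{J_k}\}.
\]
The numbers $\beta_k=\rho_{J_k}$ are nonincreasing, and $\rho_j\ge\beta_{k+1}$ for $2J_k\le j\le J_{k+1}$. By (\ref{eq:doubling}), $\rho_j\ge\rho_{2J_k}/2\ge\beta_{k+1}/2$ for $J_k\le j\le2J_k$. It follows that
\begin{equation}\label{eq:record}
\beta_k/2\le r_{J_k}\le\beta_k,\qquad k\ge0 .
\end{equation}
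Writing $\Lambda_k=\Lambda(J_k,J_{k+1}-1)$, we have
\[
J_k\eta_k\le\beta_k(40J_{k+1}+2\Lambda_k).
\]
We distinguish two kinds of $k$.

(a) Suppose that $J_{k+1}=2J_k$. Then $\Lambda_k\le J_k$ by (\ref{eq:doubling}), and (\ref{eq:record}) gives $J_k\eta_k\le164J_kr_{J_k}$. These terms are summable, since for $k\ge1$,
\[
J_kr_{J_k}\le2(J_k-J_{k-1})r_{J_k}\le2\sum_{J_{k-1}<n\le J_k}r_n .
\]

(b) Suppose that $J_{k+1}>2J_k$. Then $\rho_j>\beta_k$ for $2J_k\le j<J_{k+1}$, and so $\rho_j>\beta_k/2$ for $J_k\le j<J_{k+1}$. With (\ref{eq:record}), this shows that $\beta_k/2\le r_n\le\beta_k$ for $J_k\le n<J_{k+1}$. As $J_{k+1}\le2(J_{k+1}-J_k)$, we obtain
\[
J_k\eta_k\le80\sum_{J_k\le n<J_{k+1}}\beta_k\Bigl(1+\log_+\frac{\rho_n}{\beta_k}\Bigr)\le160\sum_{J_k\le n<J_{k+1}}\psi_n .
\]
These terms are summable as well.

Thus (\ref{eq:cost}) holds, and Lemma~\ref{lem:build} finishes the proof.
\end{proof}

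\begin{proof}[Proof of Theorem \ref{thm:zipf}]
(i) Suppose that $P\ne Q$. As in the proof of Theorem~\ref{thm:main}(i), the first series in (\ref{eq:diff}) satisfies the hypotheses of Lemma~\ref{lem:zeros}. Its exponents come from merging two sequences that are $o(j^{-a})$, so $\lambda_j=o(j^{-a})$. Hence
\[
\sum_{j\le2^k}\lambda_j(t_j-t_{j-1})\le\lambda_1t_1+\sum_{i=1}^k\lambda_{2^{i-1}}t_{2^i}=o(2^k).
\]
Since $\rho_{\bar j}\asymp j^{-a}$, we also have $\log(2e\lambda_j/\rho_{\bar j})\to-\infty$. Thus $2^{-k}S_k\to-\infty$, contrary to Lemma~\ref{lem:zeros}(i).

(ii) By (\ref{eq:Tprime}), $t_n'\asymp n^{a+1}$. We apply Lemma~\ref{lem:build} to $T'$ with $J_k=2^k$. Here $\Lambda(J_k,J_{k+1}-1)\le2^k$ by (\ref{eq:doubling}), so $\eta_k=O(2^{-ak})$, and (\ref{eq:cost}) holds because $a>1$. The resulting distributions satisfy $u_P=u_Q$ on $T$ by (\ref{eq:uv}). For every $k$, all but $2^{k+1}+1$ of the masses of each are $O(2^{-ak})$. Hence $p_i$ and $q_i$ are $O(i^{-a})$.
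\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:blaschke}]
By the Hahn--Banach and Riesz theorems, density fails exactly when some nonzero, absolutely summable real sequence $(c_i)_{i\ge0}$ satisfies
\[
c_0+\sum_{i\ge1}c_ix_i^t=0,\qquad t\in T.
\]
If so, letting $t\to\infty$ shows that $c_0=0$, and Lemma~\ref{lem:zeros}(ii) with $\lambda_i=-\log x_i$ gives $\Sigma(T)<\infty$. Conversely, if $\Sigma(T)<\infty$, take $P$ and $Q$ from Theorem~\ref{thm:main}(ii). The first series in (\ref{eq:diff}) then provides such a relation, with $x_i=e^{-\lambda_i}$.
\end{proof}

\section{Extension: determining sets in metric spaces}\label{sec:metric}

Let $(\mathcal X,d)$ be a separable metric space with a Borel probability measure $P$, and let $B_\eps(x)$ be the closed ball of radius $\eps$ about $x$. Following \citet{BK}, let $U_t(\eps)$ be the mass of the points farther than $\eps$ from all $t$ observations. By Fubini's theorem,
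\begin{equation}\label{eq:metric}
\E U_t(\eps)=\int\bigl(1-P(B_\eps(x))\bigr)^t\,dP(x).
\end{equation}
This sequence cannot identify the space, since it vanishes for every space of diameter at most $\eps$. We ask instead whether its values on $T$ determine all its other values. For discrete distributions the two questions are the same. In metric spaces, the saving found in Theorem~\ref{thm:main} disappears entirely.

\begin{thm}
Fix $\eps>0$.
\begin{itemize}
\item[(i)] If $\sum_{t\in T}1/t=\infty$, then two separable metric probability spaces with the same values of $\E U_t(\eps)$ on $T$ have the same values for all $t\in\N$.
\item[(ii)] If $\sum_{t\in T}1/t<\infty$, then there are two compactly supported distributions in Euclidean $\R^3$ whose values of $\E U_t(\eps)$ agree on $T$ but not on all of $\N$.
\end{itemize}
\end{thm}

\begin{proof}
(i) The numbers (\ref{eq:metric}) are the moments of a probability measure on $[0,1]$, so the M\"untz--Sz\'asz theorem applies.

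(ii) By scaling, we take $\eps=1$. Let $C_z$ be the horizontal circle of radius $1/4$ centered at $(0,0,z)$. For $x\in[0,1]$ put
\[
z(x)=\sqrt{1-\tfrac14\cos^2(\pi x/2)}\in[\sqrt3/2,1].
\]
Consider a point of $C_0$ and a point of $C_{z(x)}$ whose angular coordinates differ by $\theta\in[0,\pi]$. Their squared distance is $z(x)^2+\frac14\sin^2(\theta/2)$, and this exceeds $1$ exactly when $\theta>\pi(1-x)$. Thus the unit ball about a point of either circle misses a fraction $x$ of the other circle.

Given a probability measure $\nu$ on $[0,1]$, define $P_\nu$ as follows. With probability $1/2$, choose a uniform point of $C_0$. Otherwise, draw $x$ from $\nu$ and choose a uniform point of $C_{z(x)}$. Both $C_0$ and $\bigcup_xC_{z(x)}$ have diameter less than $1$, so (\ref{eq:metric}) becomes
\[
\E U_t(1)=2^{-t-1}\left[\int x^t\,d\nu+\Bigl(\int x\,d\nu\Bigr)^t\right].
\]
By the M\"untz--Sz\'asz theorem, some nonzero finite signed measure on $[0,1]$ annihilates $x^t$ for all $t\in T\cup\{0,1\}$. Its positive and negative parts have equal mass. Normalizing them gives probability measures $\nu\ne\nu'$ with the same moments of all orders in $T\cup\{1\}$. Some other moment must differ, so $P_\nu$ and $P_{\nu'}$ are as required.
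\end{proof}

\end{document}
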